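\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Protection of Open Quantum Systems by Superpositions of Coherent Fields,\\
and the Photon Cost for a Two-Level Atom}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask whether the state of the input field alone can prevent the decoherence of a finite-level system. The system is coupled without scattering to quantum white noise, and all input channels may be prepared at will. We show that its evolution can be kept arbitrarily close to a unitary one throughout a time interval if and only if an explicit antisymmetric tensor built from the coupling operators vanishes. Finite superpositions of coherent states then suffice. For a resonant two-level atom decaying at rate $\kappa$ into one channel we also determine the cost. With at most $N$ incident photons on average, the least infidelity of any fixed gate at a prescribed time $T$ is $N^{o(1)}\kappa T/N$, uniformly for $N^{-1+\delta}\le\kappa T\le N$ with $\delta>0$ fixed. When $T$ is free, the least infidelity of a nontrivial gate is $N^{-2+o(1)}$, in place of the familiar $1/N$. The cost of preparing the input is not counted.
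\end{abstract}

\maketitle

\section{Background and Motivation}
\label{sec:intro}

Travelling fields can be prepared in superpositions of coherent states, or cat states \cite{Our06}, and artificial atoms can be coupled to a single waveguide so well that non-classical input visibly changes their decay \cite{Mur13}. In such an arrangement the environment that damps the system is itself something that the experimenter prepares.

Gough, James, Nurdin and Combes \cite{GJNC} obtained the master equations and filters for a system driven by a continuous-mode cat state. They closed by asking whether an input of this kind can help to preserve superpositions in the system. Their equations, and later extensions \cite{GJN14}, give the evolution produced by a known input. The question calls for an optimization over all inputs. It has two parts: which systems can be protected, and how much light is needed?

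Several partial answers to the first part are known. A coherent input only adds a control Hamiltonian, and dynamical decoupling does not remove white noise \cite{GN17}. Broadband squeezed light slows the decay of one component of an atomic dipole and accelerates that of the other \cite{Gar86}. The closest earlier result we know of is due to Parkins \cite{Par90}, who found that a strong drive combined with squeezing of finite bandwidth can narrow the lines of resonance fluorescence. In channel theory, a well chosen environment state is known to improve the transmission of quantum information through a fixed interaction \cite{KMWY16,LPGH20}.

The second part is tied to the energy cost of quantum logic. A coherent pulse of $N$ photons performs a gate on a two-level atom with an error of order $1/N$ \cite{EK02,GB02}. Squeezed pulses have been studied as a remedy \cite{SLO09,ISM17,VGB23}. Ikonen, Salmilehto and M\"ott\"onen \cite{ISM17} optimized over the states of one resonant mode. They found an improved constant in the $1/N$ law, and expected that travelling pulses could do no better. Conservation of energy, on the other hand, only forces an error of order $1/N^2$, and specially designed interactions attain this \cite{Oza02,CYR21}. Gea-Banacloche and Miller \cite{GBM08} argued that an improvement on $1/N$ is possible mathematically but unlikely physically. Spontaneous emission is an evident obstacle for an atom coupled to a continuum.

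We answer the first part for finite-level systems without scattering, and the second, up to a factor $N^{o(1)}$, for the two-level atom. We work in the white-noise model of \cite{GJNC}, and the only control is the initial state of the input channels. The results are these.
\begin{itemize}
\item[a)] The whole system can be protected throughout a time interval if and only if a tensor $\omega$, defined in (\ref{eq:omega}), vanishes. This holds for every qubit and every irreducible coupling. Cat states suffice, whereas mixtures of coherent states fail for every nonzero coupling (Theorem~\ref{thm:class} and Section~\ref{sec:classical}).
\item[b)] For a resonant atom with one decay channel, the least error of a fixed gate at time $T$, with $N$ photons on average, is $N^{o(1)}\kappa T/N$ in the range $N^{-1+\delta}\le\kappa T\le N$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item[c)] For the same atom with $T$ free, the least error of a nontrivial gate is $N^{-2+o(1)}$. The ordinary dipole coupling, spontaneous emission included, thus attains the exponent allowed by energy conservation. Also, a qubit can be recovered after a prescribed storage time equal to any fixed power of the mean photon flux (Corollary~\ref{cor}).
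\end{itemize}

The main work is the construction in b). We regard the evolution as a $2\times2$ matrix whose entries are field operators. A good input is an approximate common eigenvector of these entries, and the obstacle is that they do not commute. Their commutators are given exactly by the exchange relation of the quantum inverse scattering method \cite{Skl79,KBI93}. We deduce that the commutators are small on any input whose action is insensitive to a detuning of the atom. A joint measurement of the entries then gives a sharper input, and a composite pulse assembled from copies of it is still less sensitive to detuning. These two steps can be alternated.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:class} proves a), Section~\ref{sec:lower} proves the lower bound on the cost, and Section~\ref{sec:atom} gives the construction for the atom. Section~\ref{sec:conc} discusses limitations and open questions.

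\medskip\noindent\textbf{Notation.}
An operator $A$ on system$\,\otimes\,$field is a matrix of field operators $A_{ab}$. For a field vector $\psi$ we set
\[
\|A\|_\psi^2=\sum_{a,b}\|A_{ab}\psi\|^2 .
\]
Then $\|BAp\|_\psi\le\|B\|\,\|A\|_\psi\,\|p\|$ for every bounded $B$ and numerical matrix $p$, where unmarked norms are operator norms. The photon number operator is $\hat N$, the Weyl operators are $W(\alpha)$, and $\ket\alpha=W(\alpha)\ket0$. A \emph{cat state} is a unit vector that is a finite linear combination of the $\ket\alpha$. These combinations form a core for $\hat N$, since they are dense, lie in its domain and are stable under $e^{i\vartheta\hat N}$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Open Systems with an Arbitrary Input State}
\label{sec:model}

This section defines the error and collects the facts from quantum stochastic calculus that we need.

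\subsection{The Input-Output Model}

The system has Hilbert space $\mathbb C^d$ and is coupled to finitely many channels with parameters $(S,L,H)=(I,L,H)$. The evolution solves \cite{HP84,GC85}
\begin{equation}
dU(t)=\Big\{\sum_j\big(L_j\,dB_j^\dag-L_j^\dag\,dB_j\big)+K\,dt\Big\}U(t),
\qquad K=-\frac12\sum_jL_j^\dag L_j-iH,
\label{eq:qsde}
\end{equation}
with $U(0)=I$ and $dB_j\,dB_k^\dag=\delta_{jk}dt$. We take each $L_j$ traceless, because a scalar part only changes $H$ and displaces the output. The evolution from $s$ to $t$ is $U(t,s)$. Entries of evolutions over disjoint intervals commute.

We use three standard facts. First, if a matrix $D$ is added to the drift $K$, the solution $U'$ is given by a norm convergent Dyson series. It is entire in $D$, and
\begin{equation}
\|U'(t)-U(t)\|\le e^{t\|D\|}-1 .
\label{eq:dyson}
\end{equation}
Second, for any drift, $\bra\beta U(t)\ket\alpha=\langle\beta|\alpha\rangle M_t(\beta,\alpha)$, where
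\begin{equation}
\dot M_t=\Big\{\sum_j\big(\bar\beta_j(t)L_j-\alpha_j(t)L_j^\dag\big)+K\Big\}M_t,\qquad M_0=I.
\label{eq:coh}
\end{equation}
Third, $W(\alpha)^\dag U(t)W(\alpha)$ solves (\ref{eq:qsde}) with the extra drift
\begin{equation}
\sum_j\big(\bar\alpha_j(t)L_j-\alpha_j(t)L_j^\dag\big).
\label{eq:drive}
\end{equation}

\subsection{The Error}

Let the input be a unit vector $\psi$, independent of the system. A mixed input is treated by purifying it with a reference on which nothing acts. For a target unitary $h$, the \emph{error} is one minus the entanglement fidelity:
\begin{equation}
\eps_t(\psi,h)=1-\|\phi\|^2,\qquad \phi=\frac1d\tr_{\rm sys}[h^\dag U(t)]\,\psi .
\label{eq:error}
\end{equation}
It is affine in the density operator of the input. The vector $\phi$ minimizes $\sum_{a,b}\|U_{ab}\psi-h_{ab}\phi\|^2$, and the minimum is $d\eps$. Hence
\begin{equation}
d\,\eps_t(\psi,h)\le\|U(t)-h\|_\psi^2 ,
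\label{eq:errup}
\end{equation}
and for every unit vector $\xi$ of the system
\begin{equation}
\|U(\xi\otimes\psi)-h\xi\otimes\phi\|=\|\xi\otimes\psi-U^\dag(h\xi\otimes\phi)\|\le\sqrt{d\eps}.
\label{eq:errvec}
\end{equation}
In particular the infidelity for the worst initial state is at most $d\eps$.

\begin{lemma}
\label{lem:few}
Suppose that $\psi$ has finite mean photon number, and at most $\nu$ photons on average in $[s,s+\tau]$. For $t$ in this interval and $\|\xi\|=1$,
\[
\|(U(t,s)-I)\,\xi\otimes\psi\|^2\le C(\tau+\sqrt{\tau\nu}),
\]
where $C$ depends only on $L$ and $H$.
\end{lemma}

\begin{proof}
Put $\Psi=\xi\otimes\psi$. The left side is $-2\,{\rm Re}\bra\Psi U(t,s)-I\ket\Psi$. Let $b_j(r)\ket\alpha=\alpha_j(r)\ket\alpha$. For combinations of coherent states, (\ref{eq:coh}) expresses this matrix element as
\[
\int_s^t\Big\{\sum_j\big(\langle b_j(r)\Psi|L_jU(r,s)\Psi\rangle-\langle\Psi|L_j^\dag U(r,s)b_j(r)\Psi\rangle\big)+\langle\Psi|KU(r,s)\Psi\rangle\Big\}dr .
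\]
The mean photon number in the interval is $\sum_j\int\|b_j(r)\Psi\|^2dr$. The Cauchy--Schwarz inequality gives the bound, which extends to general $\psi$ by the core property.
\end{proof}

\subsection{Classical Inputs}
\label{sec:classical}

For a coherent input, pass to the frame generated by (\ref{eq:drive}). The master equation there has coupling operators unitarily equivalent to the $L_j$, and its generator is bounded uniformly in $\alpha$. By first order perturbation theory, the largest eigenvalue of the Choi state at time $t$ is $1-(t/d)\sum_j\tr L_j^\dag L_j+O(t^2)$. This eigenvalue bounds the fidelity with every unitary. Therefore
\begin{equation}
\eps_t\ge\frac td\sum_j\tr L_j^\dag L_j-Ct^2
\label{eq:classical}
\end{equation}
for every target and every mixture of coherent states, however intense.

\section{Protection by Superpositions of Coherent States}
\label{sec:class}

We now decide when the loss (\ref{eq:classical}) can be avoided, with no restriction on the photon number.

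\subsection{The Criterion}

Write $L_j=A_j+iA_j'$ with $A_j,A_j'\in\mathfrak{su}(d)$. In terms of the quadratures $Q_j=B_j+B_j^\dag$ and $P_j=i(B_j^\dag-B_j)$, the noise in (\ref{eq:qsde}) is $\sum_j(A_j\,dQ_j+A_j'\,dP_j)$. Let $\mathfrak k$ be the real Lie algebra generated by all the $A_j$ and $A_j'$. As a subalgebra of $\mathfrak{su}(d)$ it splits as $\mathfrak k=\mathfrak z\oplus\mathfrak s$, with $\mathfrak z$ its centre and $\mathfrak s$ semisimple. Let $z$ be the projection onto $\mathfrak z$, and define
\begin{equation}
\omega=\sum_j\big(z(A_j)\otimes z(A_j')-z(A_j')\otimes z(A_j)\big).
\label{eq:omega}
\end{equation}

\begin{theorem}
\label{thm:class}
(a) Suppose $\omega=0$. For all $T,\eps>0$ there are a cat state $\psi$ and a continuous path of unitaries $h_t$ such that $\eps_t(\psi,h_t)\le\eps$ for all $t\in[0,T]$. If $\mathfrak k=\mathfrak{su}(d)$, then $h_T$ can be prescribed up to a phase.

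(b) Suppose $\omega\ne0$. There are $c,t_0>0$ such that $\eps_t(\psi,h)\ge ct$ for all $t\le t_0$, all input states and all unitaries $h$.
\end{theorem}

For a qubit $\dim\mathfrak z\le1$, so $\omega=0$. If the $L_j$ and $L_j^\dag$ act irreducibly, then $\mathfrak z=0$ by Schur's lemma. By contrast, the qutrit with $L={\rm diag}(1,e^{2\pi i/3},e^{4\pi i/3})$ has $\omega\ne0$.

\subsection{Construction of the Cat State}

To prove (a), we first use a fast drive to make the noises felt by the system commute. We then use a superposition to select those noise paths that stay near zero.

The It\=o table of the noise is the Hermitian positive semidefinite tensor
\[
\Gamma=\sum_j(A_j-iA_j')\otimes(A_j+iA_j').
\]
Its imaginary part is $\sum_j(A_j\otimes A_j'-A_j'\otimes A_j)$. Let $\mathcal K\subset SU(d)$ be the compact connected group with Lie algebra $\mathfrak s$. Let $\bar\Gamma$ and $\bar H$ be the Haar averages of $\Gamma$ and $H$ under conjugation by $\mathcal K$. There are no nonzero invariants in $\mathfrak z\otimes\mathfrak s$. Every invariant in $\mathfrak s\otimes\mathfrak s$ is symmetric, being a combination of the Killing tensors of the simple ideals. It follows that ${\rm Im}\,\bar\Gamma=\omega=0$. Thus $\bar\Gamma$ is the covariance of a classical Brownian motion in $\mathfrak k$.

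The drift (\ref{eq:drive}) equals $2\sum_j({\rm Re}\,\alpha_j\,A_j+{\rm Im}\,\alpha_j\,A_j')$. Every element of $\mathcal K$ is a finite product of exponentials of real multiples of the $A_j$ and $A'_j$, since these generate $\mathfrak k$. So a piecewise constant drive can steer its propagator between any two points of $\mathcal K$ in an arbitrarily short time.

Divide $[0,T]$ into $m$ equal intervals. Choose a drive $\alpha_m$ whose propagator $u_m(t)$ rests, in each interval, for equal times at the first $m$ points of an equidistributed sequence in $\mathcal K$. Let the transitions occupy a fraction $1/m$ of the time. We may also prescribe $u_m(T)\in\mathcal K$. The conjugates $\Gamma_m(t)$ and $H_m(t)$ of $\Gamma$ and $H$ by $u_m(t)^\dag$ are uniformly bounded. They converge weak-$*$ in $L^\infty[0,T]$ to $\bar\Gamma$ and $\bar H$.

Fix a basis $e_a$ of $\mathfrak k$, and define self-adjoint field processes $Z^a$, depending on $m$, by
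\[
\sum_ae_a\,dZ^a=\sum_ju_m^\dag\big(A_j\,dQ_j+A_j'\,dP_j\big)u_m .
\]
Then $V(t)=u_m(t)^\dag W(\alpha_m)^\dag U(t)W(\alpha_m)$ satisfies
\begin{equation}
dV=\Big\{\sum_ae_a\,dZ^a+\Big(\frac12\sum_{a,b}\Gamma_m^{ab}e_ae_b-iH_m\Big)dt\Big\}V,
\qquad dZ^adZ^b=\Gamma_m^{ab}\,dt .
\label{eq:toggle}
\end{equation}
For real vector-valued step functions $f_k$, let $E_k(r)=\exp(i\int_0^rf_k\cdot dZ)$. These are Weyl operators, and
\[
dE_k=\big(if_k\cdot dZ-\tfrac12f_k\cdot\Gamma_mf_k\,dr\big)E_k .
\]
Consider a finite sum $\Psi_m=\sum_ks_kE_k(T)\ket0$, with $s_k$ and $f_k$ independent of $m$. As in the cat-state master equation of \cite{GJNC}, we follow the cross terms separately. For fixed $t$ and an initial system state $\varrho_0$, set
\[
\varrho^{kl}(r)=\tr_{\rm field}\big[V(r\wedge t)E_k(r)\,(\varrho_0\otimes\ket0\bra0)\,E_l(r)^\dag V(r\wedge t)^\dag\big],\qquad0\le r\le T .
\]
The increments $dZ^a$ have zero vacuum expectation. The It\=o rule therefore gives a linear ordinary differential equation for $\varrho^{kl}$, with bounded coefficients that are affine in $\Gamma_m(r)$ and $H_m(r)$. By the Arzel\`a--Ascoli theorem and uniqueness, its solution converges to that of the equation with $\bar\Gamma$ and $\bar H$. The convergence of $\varrho^{kl}(T)$ is uniform in $t$, since it is Lipschitz in $t$ uniformly in $m$.

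The derivation used only the It\=o table and the vanishing of the means. So the limiting equation is also the one obtained when $Z$ is a classical Brownian motion with covariance $\bar\Gamma$. Let $v_t$ be the unitary solution of the Stratonovich equation $dv=(\sum_ae_a\circ dZ^a-i\bar H\,dt)v$ with $v_0=I$. Put $F=\sum_ks_k\exp(i\int_0^Tf_k\cdot dZ)$. We have shown that, uniformly in $t$,
\begin{equation}
\tr_{\rm field}\big[V(t)(\varrho_0\otimes\ket{\Psi_m}\bra{\Psi_m})V(t)^\dag\big]\longrightarrow\mathbb E\big[|F|^2\,v_t\varrho_0v_t^\dag\big].
\label{eq:limit}
\end{equation}
In particular $\|\Psi_m\|^2\to\mathbb E|F|^2$.

By the support theorem \cite{SV72}, a Stratonovich diffusion has positive probability of staying in any given uniform neighbourhood of its noise-free solution. Here that solution is $e^{-i\bar Ht}$. Functionals of the form $F$ are dense in $L^2$ of the law of $Z$. Choose one of norm one that is close to the normalized indicator of such an event, for a small neighbourhood. The right side of (\ref{eq:limit}) is then uniformly as close as we wish to $e^{-i\bar Ht}\varrho_0e^{i\bar Ht}$.

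For large $m$, the cat state $W(\alpha_m)\Psi_m/\|\Psi_m\|$ and the path $h_t=u_m(t)e^{-i\bar Ht}$ have the required property. If $\mathfrak k=\mathfrak{su}(d)$, then $\bar H$ is a scalar and $u_m(T)\in SU(d)$ is arbitrary. This proves (a).

\subsection{The Obstruction}

To prove (b), we show that a protecting input is nearly an eigenvector of two Weyl operators that do not commute.

Let $\mathcal E_a\subset\mathbb C^d$ be the joint eigenspaces of $\mathfrak z$, with dimensions $d_a$ and eigenvalues $i\chi_a$. They are invariant under $\mathfrak k$. Extend each $\chi_a$ by zero on $\mathfrak s$. The differences $\chi_a-\chi_b$ span the dual of $\mathfrak z$, because $\mathfrak z$ contains no nonzero scalar. On the top exterior power of $\overline{\mathcal E_b}\otimes\mathcal E_a$, the algebra $\mathfrak k$ acts by $id_ad_b(\chi_a-\chi_b)$. Since $\omega\ne0$, there are therefore two characters $i\chi,i\chi'$ of $\mathfrak k$ with
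\[
\omega_0=\sum_j\big(\chi(A_j)\chi'(A_j')-\chi(A_j')\chi'(A_j)\big)\ne0,
\]
each carried by a line in some tensor power of $\overline{\mathbb C^d}\otimes\mathbb C^d$.

Let $\pi$ be the representation on the $k$th tensor power, and let the unit vector $\xi$ in it carry $i\chi$. Let $U^\pi$ solve (\ref{eq:qsde}) with couplings $\pi(A_j)+i\pi(A_j')$ and no Hamiltonian. Then
\[
U^\pi(t)(\xi\otimes\psi)=\xi\otimes W_\chi\psi,\qquad
W_\chi=\exp\Big(i\sum_j\big(\chi(A_j)Q_j(t)+\chi(A_j')P_j(t)\big)\Big).
\]
Let $\bar U$ be the matrix with entries $(U_{ab})^\dag$. It solves an equation of the form (\ref{eq:qsde}) with the complex conjugates of $A_j$, $A_j'$ and $K$. Consider $Y=\bar U_{2k}U_{2k-1}\cdots\bar U_2U_1$, where the subscripts indicate tensor factors and all factors share the same field. By the It\=o rule, $Y$ has the same noise coefficients as $U^\pi$ and a constant drift. Hence (\ref{eq:dyson}) gives $\|Y(t)-U^\pi(t)\|\le Ct$ for $t\le1$.

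Put $\eps=\eps_t(\psi,h)$. By (\ref{eq:errvec}),
\[
U_{ab}\psi=h_{ab}\phi+O(\sqrt\eps),\qquad(U_{ab})^\dag\phi=\bar h_{ab}\psi+O(\sqrt\eps).
\]
All entries are contractions, so every entry of $Y$ maps $\psi$ to within $C\sqrt\eps$ of a multiple of $\psi$. Thus $W_\chi\psi$ is within $r=C(\sqrt\eps+t)$ of a multiple of $\psi$. By unitarity so is $W_\chi^\dag\psi$, and the same holds for $\chi'$.

The expectations of $W_\chi W_{\chi'}$ and $W_{\chi'}W_\chi$ in $\psi$ are therefore both within $r^2$ of $\langle W_\chi\rangle\langle W_{\chi'}\rangle$. This product has modulus at least $1-r^2$. But $W_\chi W_{\chi'}=e^{-2i\omega_0t}W_{\chi'}W_\chi$, so
\[
|1-e^{-2i\omega_0t}|\,(1-2r^2)\le2r^2 .
\]
For small $t$ this gives $t\le C(\eps+t^2)$, which completes the proof of Theorem~\ref{thm:class}.

\section{A Lower Bound on the Photon Number}
\label{sec:lower}

An input with $N$ photons leaves some interval of length about $T/N$ almost empty. We show that the decay in this interval cannot be undone by the rest of the input.

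\begin{theorem}
\label{thm:lower}
Suppose that some $L_j\ne0$. There is $c>0$, depending only on $L$ and $H$, such that for all $T>0$, all unitaries $h$ and all inputs with mean photon number at most $N$,
\[
\eps_T(\psi,h)\ge\frac{c\,T}{N+T+1}.
\]
\end{theorem}

\begin{proof}
Since $L_j$ is not a scalar, there are orthonormal $\xi,\xi'$ with $\bra{\xi'}L_j\ket\xi\ne0$. Divide $[0,T]$ into $\lceil C_0(N+T+1)\rceil$ equal intervals, with $C_0\ge1$ to be chosen. Their length $\tau$ is at most $1/C_0$. One of them, $[s,s+\tau]$, contains at most one photon on average.

Set $V=U(s,0)h^\dag U(T,s)$. The entries of $U(s,0)$ commute with those of $U(T,s)$, so $\tr_{\rm sys}V=\tr_{\rm sys}[h^\dag U(T)]$. The unitary $V$, with target $I$, therefore has the same $\phi$ and the same error $\eps$. By (\ref{eq:errvec}),
\begin{equation}
V(\xi\otimes\psi)=\xi\otimes\phi+O(\sqrt\eps),\qquad V^\dag(\xi'\otimes\phi)=\xi'\otimes\psi+O(\sqrt\eps).
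\label{eq:V}
\end{equation}

Let $b=B_j(s+\tau)-B_j(s)$. By (\ref{eq:drive}), the conjugate of $V$ by a displacement of this mode is norm differentiable in the displacement. Hence $V$ preserves the domain of $b$, and
\begin{equation}
[b,V]=V\int_s^{s+\tau}U(t,s)^\dag L_jU(t,s)\,dt .
\label{eq:bV}
\end{equation}
We have $\|b\psi\|\le\sqrt\tau$. From (\ref{eq:bV}) and $[b,b^\dag]=\tau$ we also get $\|b^\dag\phi\|\le C\sqrt\tau$.

Take the matrix element of (\ref{eq:bV}) between $\xi'\otimes\phi$ and $\xi\otimes\psi$. On the left, the leading terms in (\ref{eq:V}) contribute nothing because $\xi\perp\xi'$, so the result is $O(\sqrt{\eps\tau})$. On the right, (\ref{eq:V}) and Lemma~\ref{lem:few} give
\[
\tau\big(\bra{\xi'}L_j\ket\xi+O(\sqrt\eps)+O(\tau^{1/4})\big).
\]
For $C_0$ large enough it follows that $\tau\le C\sqrt{\eps\tau}$, that is, $\eps\ge c\tau$.
\end{proof}

\section{The Two-Level Atom}
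\label{sec:atom}

We turn to the atom with one channel, $L=\sqrt\kappa\,\sigma_-$ and $H=0$, and show that Theorem~\ref{thm:lower} is sharp up to a factor $N^{o(1)}$.

\begin{theorem}
\label{thm:upper}
For every $2\times2$ unitary $h$ and every $\delta\in(0,1)$ there is $N_0$ with the following property. Whenever $N\ge N_0$ and $\kappa T\ge N^{-1+\delta}$, some cat state $\psi$ with mean photon number at most $N$ satisfies
\[
\eps_T(\psi,h)\le N^\delta\,\frac{\kappa T}{N}.
\]
\end{theorem}

We rescale time so that $\kappa=1$, and adjust the phase so that $h\in SU(2)$.

\subsection{The Evolution at Complex Detuning}

Fix an interval $[0,\ell]$. From now on $U(\lambda)$ denotes the evolution over this interval with $H=\lambda\sigma_z/2$, where $\lambda\in\mathbb C$. It is entire in $\lambda$ and unitary for real $\lambda$. The detuning is an auxiliary variable, and the physical evolution is $U(0)$.

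For a $2\times2$ matrix put $\adj A=(\tr A)I-A$. Let $\Theta$ be the antiunitary involution given by $\Theta\ket\alpha=\ket{\alpha^\sharp}$, where $\alpha^\sharp(t)=-\bar\alpha(\ell-t)$. It commutes with $\hat N$. Put $z_\vartheta=e^{i\vartheta\sigma_z/2}$. Let $U_1,U_2$ act on two copies of $\mathbb C^2$ and on the same field, and let $\Pi$ exchange the copies.

\begin{lemma}
\label{lem:id}
The following identities hold, the last for $\lambda\ne\mu$:
\begin{align}
U(\lambda)^\dag&=\adj U(\bar\lambda+i),\label{eq:adj}\\
\Theta\,U_{ab}(\lambda)\,\Theta&=(U(\lambda)^\dag)_{ab},\label{eq:theta}\\
e^{-i\vartheta\hat N}U(\lambda)e^{i\vartheta\hat N}&=z_\vartheta U(\lambda)z_\vartheta^\dag,\label{eq:phase}\\
\mathcal R\,U_1(\lambda)U_2(\mu)&=U_2(\mu)U_1(\lambda)\,\mathcal R,\qquad\mathcal R=I-\frac{i\,\Pi}{\lambda-\mu}.\label{eq:rtt}
\end{align}
\end{lemma}

Up to a scalar and a shift of $\lambda$, the matrix $U(\lambda)$ is the monodromy matrix of the quantum nonlinear Schr\"odinger model, and (\ref{eq:rtt}) is Sklyanin's relation \cite{Skl79,KBI93}. The integrability of atoms in a one-way field goes back to Rupasov and Yudson \cite{RY84}. We include a verification in the present setting.

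\begin{proof}
The generator in (\ref{eq:coh}) is
\[
G(\beta,\alpha;\lambda)=\bar\beta\sigma_--\alpha\sigma_+-\tfrac14-\tfrac14\sigma_z-\tfrac i2\lambda\sigma_z .
\]
One checks that $G(\alpha,\beta;\lambda)^\dag=\adj G(\beta,\alpha;\bar\lambda+i)$. Both operations reverse products of numerical matrices, which gives (\ref{eq:adj}). The transpose of $G(\beta^\sharp,\alpha^\sharp;\lambda)$ at time $\ell-t$ is $G(\alpha,\beta;\lambda)$ at time $t$. Hence $M_\ell(\beta^\sharp,\alpha^\sharp)^T=M_\ell(\alpha,\beta)$, which is (\ref{eq:theta}). Multiplying $\alpha$ and $\beta$ by $e^{i\vartheta}$ conjugates $G$ by $z_\vartheta$, which is (\ref{eq:phase}).

By the It\=o rule, $U_1U_2$ and $U_2U_1$ both solve equations with coupling $\sigma_-^{(1)}+\sigma_-^{(2)}$. This operator and its adjoint commute with $\mathcal R$. The drifts are $K_1+K_2-\sigma_+^{(1)}\sigma_-^{(2)}$ and $K_1+K_2-\sigma_-^{(1)}\sigma_+^{(2)}$. They act by the same scalars on $\ket{\!\uparrow\uparrow}$ and on $\ket{\!\downarrow\downarrow}$. On the span of $\ket{\!\uparrow\downarrow}$ and $\ket{\!\downarrow\uparrow}$, drop the common term $-\frac12$ and put $\Delta=\lambda-\mu$. There
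\[
\begin{pmatrix}1&-i/\Delta\\-i/\Delta&1\end{pmatrix}
\begin{pmatrix}-i\Delta/2&-1\\0&i\Delta/2\end{pmatrix}
=\begin{pmatrix}-i\Delta/2&0\\-1&i\Delta/2\end{pmatrix}
\begin{pmatrix}1&-i/\Delta\\-i/\Delta&1\end{pmatrix}.
\]
So $\mathcal R$ intertwines the two equations, and (\ref{eq:rtt}) follows by uniqueness.
\end{proof}

\subsection{Blocks and Their Commutators}

All gates will be built from the rotation $g=e^{-i\pi\sigma_x/4}$, which satisfies $g^T=g$ and $g^8=I$. A \emph{block} of length $\ell$ is a unit vector $\psi$ of the field on $[0,\ell]$. It has \emph{type} $(\Lambda,\eta,\nu)$ if its mean photon number is at most $\nu$ and
\[
e_\Lambda(\psi):=\sup_{\lambda\in\mathbb C,\ |\lambda|\le\Lambda}\|U(\lambda)-g\|_\psi\le\eta .
\]
None of the constants below depends on the length of a block.

\begin{lemma}
\label{lem:seed}
For $\Omega\ge1$ and $0<\Lambda\le\Omega$ there is a block of length $1/\Omega$ and type $\big(\Lambda,\,C(\Lambda/\Omega+\Omega^{-1/2}),\,\Omega\big)$.
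\end{lemma}

\begin{proof}
Take the coherent state $\psi$ of constant amplitude $i\pi\Omega/4$. It has $\pi^2\Omega/16$ photons on average. By (\ref{eq:coh}), the expectation of $U(0)$ is
\[
M=\exp\big(-i\pi\sigma_x/4-\sigma_+\sigma_-/(2\Omega)\big)=g+O(1/\Omega).
\]
Thus $\|U(0)-g\|_\psi^2=4-2\,{\rm Re}\tr(g^\dag M)\le C/\Omega$. Finally, (\ref{eq:dyson}) gives $\|U(\lambda)-U(0)\|\le C\Lambda/\Omega$ for $|\lambda|\le\Lambda$.
\end{proof}

The next estimate drives the construction. The commutators are smaller, by a factor $\Lambda$, than the deviation from the target.

\begin{lemma}
\label{lem:comm}
Let $\Lambda\ge16$, and let $\mu$ be real with $|\mu|\le\Lambda/4$. Let $x$ be the real or the imaginary part of an entry of $U(\mu)$. For every field vector $\psi$ and all $|\lambda|\le\Lambda$,
\[
\|[x,U(\lambda)]\|_\psi\le C\,e_\Lambda(\psi)/\Lambda ,
\]
with an absolute constant $C$.
\end{lemma}

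\begin{proof}
By (\ref{eq:adj}), $x$ is a linear combination of entries of $U(\mu')$ with $\mu'\in\{\mu,\mu+i\}$. In both cases these entries are contractions, so $\|U(\mu')\|\le2$.

First let $|\lambda|=\Lambda$, and write $U_1=U_1(\lambda)$ and $U_2=U_2(\mu')$. Then $|\lambda-\mu'|\ge\Lambda/2$ and $\|\mathcal R^{-1}\|\le2$. Since $g_1g_2=g\otimes g$ commutes with $\Pi$, (\ref{eq:rtt}) gives
\[
U_1U_2-U_2U_1=\frac{-i}{\lambda-\mu'}\,\mathcal R^{-1}\,[\,U_2U_1-g_1g_2,\ \Pi\,].
\]
Moreover $U_2U_1-g_1g_2=U_2(U_1-g_1)+(U_2-g_2)g_1$, whose seminorm $\|\cdot\|_\psi$ is at most $Ce_\Lambda(\psi)$. The entries of $U_1U_2-U_2U_1$ are the commutators $[U_{ab}(\lambda),U_{cd}(\mu')]$. This proves the bound on the circle $|\lambda|=\Lambda$. The vectors $[x,U_{ab}(\lambda)]\psi$ are entire in $\lambda$, so the maximum principle extends it to the disc.
\end{proof}

\subsection{Joint Measurement of the Entries}

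We now measure the entries of $U$ at several detunings simultaneously, in the manner of Arthurs and Kelly \cite{AK65}. The measurement acts on the input alone and serves only to select a vector.

\begin{lemma}
\label{lem:meas}
Let $\psi$ have type $(\Lambda,\eta,\nu)$ with $\Lambda\ge16$ and $1/\Lambda\le\eta\le1$. Let $\mu_1,\dots,\mu_R\in[-\Lambda/4,\Lambda/4]$, and put $\zeta=\sqrt{\eta/\Lambda}$. Then there are a block $\psi'$ of the same length and of type $(\Lambda/2,\,C\eta,\,C(\nu+\Lambda))$, and matrices $p_j\in SU(2)$, such that
\[
\|U(\mu_j)-p_j\|_{\psi'}\le C\zeta,\qquad\|p_j-g\|\le C\eta .
\]
The constant $C$ depends only on $R$.
\end{lemma}

\begin{proof}
Note that $1/\Lambda\le\zeta\le\eta$. Let $x_1,\dots,x_{8R}$ be the real and imaginary parts of the entries of the $U(\mu_j)$. They are self-adjoint contractions. For $y\in\mathbb R^{8R}$ put $X_y=\sum_ly_lx_l$ and $\psi_y=e^{-iX_y}\psi$. Differentiating $e^{isX_y}U(\lambda)e^{-isX_y}$ gives
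\[
\|U(\lambda)-g\|_{\psi_{sy}}\le\|U(\lambda)-g\|_\psi+\int_0^s\|[X_y,U(\lambda)]\|_{\psi_{s'y}}\,ds' .
\]
By Lemma~\ref{lem:comm} and Gronwall's inequality,
\begin{equation}
e_\Lambda(\psi_{sy})\le\eta\,e^{C|y|/\Lambda},\qquad0\le s\le1 .
\label{eq:gron}
\end{equation}
By (\ref{eq:phase}), $[\hat N,U_{ab}]$ is $0$ or $\pm U_{ab}$. So $\|[\hat N,X_y]\|\le C|y|$, and
\begin{equation}
\bra{\psi_y}\hat N\ket{\psi_y}\le\nu+C|y| .
\label{eq:num}
\end{equation}
Next,
\[
i\frac{\partial\psi_y}{\partial y_l}=\int_0^1e^{-i(1-s)X_y}x_l\psi_{sy}\,ds .
\]
The integrand equals $x_l\psi_y$ at $s=1$, and its derivative in $s$ has norm $\|[X_y,x_l]\psi_{sy}\|$. The operator $x_l$ is a combination of entries of some $U(\mu_j)$ and $U(\mu_j+i)$. Hence Lemma~\ref{lem:comm} and (\ref{eq:gron}) give
\begin{equation}
\Big\|\Big(x_l-i\frac\partial{\partial y_l}\Big)\psi_y\Big\|\le C|y|\,\frac\eta\Lambda\,e^{C|y|/\Lambda}.
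\label{eq:pointer}
\end{equation}

Let $f>0$ be the square root of the centred Gaussian density with covariance $\zeta^{-2}I$, and set $\Xi(y)=f(y)\psi_y$. Because $\zeta\Lambda\ge1$, each moment of $e^{C|y|/\Lambda}$ under $f^2$ is bounded by a constant. Also $\|\partial f/\partial y_l\|_{L^2}=\zeta/2$. By (\ref{eq:pointer}),
\[
\Big\|\Big(x_l-i\frac\partial{\partial y_l}\Big)\Xi\Big\|_{L^2}\le C\Big(\zeta+\frac{\eta}{\zeta\Lambda}\Big)\le C\zeta .
\]
Let $\hat\Xi(q)$ be the unitary Fourier transform in $y$, with the sign for which $i\partial/\partial y_l$ becomes $q_l$. Give $q$ the probability density $\|\hat\Xi(q)\|^2$, and let $\psi'=\hat\Xi(q)/\|\hat\Xi(q)\|$. By Plancherel's theorem, the last estimate, (\ref{eq:gron}) and (\ref{eq:num}), the three nonnegative quantities
\[
\sum_l\|(x_l-q_l)\psi'\|^2,\qquad
\frac1{2\pi}\int_0^{2\pi}\|U(\Lambda e^{i\vartheta})-g\|_{\psi'}^2\,d\vartheta,\qquad
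\bra{\psi'}\hat N\ket{\psi'}
\]
have means at most $C\zeta^2$, $C\eta^2$ and $\nu+C\Lambda$. By Markov's inequality there is a $q$ for which each is at most four times its bound. Fix it. Cauchy's formula then gives $e_{\Lambda/2}(\psi')\le C\eta$, and also
\begin{equation}
\|U(\mu_j+i)-U(\mu_j)\|_{\psi'}\le C\eta/\Lambda\le C\zeta .
\label{eq:shift}
\end{equation}

The numbers $q_l$ define matrices $p_j$ with $\|U(\mu_j)-p_j\|_{\psi'}\le C\zeta$. Since $U(\mu_j)$ is unitary, the singular values of $p_j$ are $1+O(\zeta)$. We may therefore replace $p_j$ by a unitary. For unitary $U$ and $p$ we have
\begin{equation}
\|U^\dag-p^\dag\|_{\psi'}=\|U^\dag(p-U)p^\dag\|_{\psi'}=\|U-p\|_{\psi'} .
\label{eq:dag}
\end{equation}
So $U(\mu_j)^\dag$ is within $C\zeta$ of $p_j^\dag$ on $\psi'$. By (\ref{eq:adj}) and (\ref{eq:shift}) it is also within $C\zeta$ of $\adj p_j=(\det p_j)p_j^\dag$. Thus $\det p_j=1+O(\zeta)$, and we may take $p_j\in SU(2)$. Finally $\|p_j-g\|\le C(\zeta+\eta)\le C\eta$.
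\end{proof}

\subsection{Composite Pulses}

The block $\psi'$ performs the rotations $p_j$ precisely, but these differ from $g$. We remove the difference to first order with a composite pulse.

A \emph{letter} is a map of $SU(2)$ of the form $p\mapsto z_\vartheta pz_\vartheta^\dag$ or $p\mapsto z_\vartheta p^Tz_\vartheta^\dag$. A \emph{word} is a finite pointwise product of letters. The iteration of such maps is familiar from magnetic resonance \cite{TPG85} and from dynamically corrected gates \cite{KLV10}. The Euler circuit in the next proof is taken from \cite{VK03}.

\begin{lemma}
\label{lem:word}
For each $h\in SU(2)$ there are a word $w_h$ and a constant $C$ such that $\|w_h(p)-h\|\le C\|p-g\|^2$ for all $p\in SU(2)$.
\end{lemma}

\begin{proof}
Write $p=g^{1/2}e^xg^{1/2}$, where $g^{1/2}=e^{-i\pi\sigma_x/8}$ and $x=i(x_1\sigma_x+x_2\sigma_y+x_3\sigma_z)$. Transposition of $p$ changes the sign of $x_2$. Every word has an expansion
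\[
w(p)=w(g)\big(I+D_wx+O(|x|^2)\big)
\]
with a real $3\times3$ matrix $D_w$. We call $w(g)$ its value. The pairs $(w(g),D_w)$ form a subsemigroup $\mathcal S$ of the group with product
\[
(u,D)(u',D')=(uu',\ \Ad(u')^{-1}D+D').
\]
We must show that $(h,0)\in\mathcal S$.

\emph{Every value occurs.} The values include $g^{-1}=z_\pi gz_\pi^\dag$. Products of two matrices $z_\vartheta g^2z_\vartheta^\dag$ give all diagonal elements of $SU(2)$. Their conjugates by $g$ are the rotations about the $y$ axis. Euler angles give the rest.

\emph{$\mathcal S$ is a group.} Let $s\in\mathcal S$. Choose $s',s_2,s_3\in\mathcal S$ such that $s_1=ss'$, $s_2$ and $s_3$ have values $I$, $i\sigma_x$ and $i\sigma_y$. Let $D_1,D_2,D_3$ be their second components. Left multiplication by these three values defines a connected directed graph on the quaternion group $\mathcal Q$. Three edges enter and three leave each vertex, so there is an Euler circuit starting at $I$. Multiply the $s_j$ along it, with later factors on the left. The product has value $I$ and second component
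\[
\sum_{j=1}^3\sum_{u\in\mathcal Q}\Ad(u)^{-1}D_j=0 .
\]
Thus a product containing $s$ as a factor is the identity. Permuting its factors cyclically shows that $s^{-1}\in\mathcal S$.

\emph{Every derivative occurs.} It follows that $\mathcal V=\{D:(I,D)\in\mathcal S\}$ is an additive group. By conjugation it is stable under left multiplication by $SO(3)$.

The integer combinations of elements of $SO(3)$ form a ring. Add the rotations by $\pm\vartheta$ about the three axes and subtract those by $\pm\pi/2$. The result is $4\cos\vartheta\,I$, so the ring contains all real scalars. It is therefore the real span of $SO(3)$, which is the full matrix algebra. So $\mathcal V$ is a left ideal, and it is the full algebra unless some $x\ne0$ is annihilated by all its elements.

Suppose that $x$ is so annihilated. The word $p^8$ has value $I$ and $Dx=8ix_1\sigma_x$, so $x_1=0$. Comparing it with $p^7p^T$ gives $x_2=0$. For such $x$ we have $(z_\pi pz_\pi^\dag)p=g^{-1/2}e^{2x}g^{1/2}$, so $x_3=0$. Hence $\mathcal V$ contains every matrix. Given $(h,D)\in\mathcal S$, we multiply on the right by $(I,-D)$ and obtain $(h,0)$.
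\end{proof}

Words can be realized on blocks. If $A$ and $B$ act on the fields of different intervals, the Cauchy--Schwarz inequality gives $\|AB\|_{\psi_2\otimes\psi_1}\le\|A\|_{\psi_2}\|B\|_{\psi_1}$. Suppose that blocks $\psi_1,\dots,\psi_k$ satisfy $\|U(\lambda)-p_i\|_{\psi_i}\le\eta$ with unitary $p_i$. Place them on consecutive intervals, and write each evolution as $p_i$ plus a remainder. Expanding the product gives
\begin{equation}
\|U(\lambda)-p_k\cdots p_1\|_{\psi_k\otimes\cdots\otimes\psi_1}\le(1+\eta)^k-1 .
\label{eq:concat}
\end{equation}

To the two kinds of letter we associate the blocks $e^{i\vartheta\hat N}\psi$ and $e^{i\vartheta\hat N}\Theta\psi$. For a word $w$ with $k$ letters, let $w[\psi]$ be the concatenation of these blocks, with the rightmost letter first. Its length and mean photon number are $k$ times those of $\psi$. By Lemma~\ref{lem:id}, for $p\in SU(2)$,
\begin{align*}
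\|U(\lambda)-z_\vartheta pz_\vartheta^\dag\|_{e^{i\vartheta\hat N}\psi}&=\|U(\lambda)-p\|_\psi,\\
\|U(\lambda)-p^T\|_{\Theta\psi}&=\|U(\lambda)^\dag-p^\dag\|_\psi=\|U(\bar\lambda+i)-p\|_\psi .
\end{align*}
For real $\lambda$ the second line also equals $\|U(\lambda)-p\|_\psi$, by (\ref{eq:dag}). Together with (\ref{eq:concat}) this yields
\begin{align}
\|U(\mu)-w(p)\|_{w[\psi]}&\le\big(1+\|U(\mu)-p\|_\psi\big)^k-1,&&\mu\in\mathbb R,\label{eq:wreal}\\
\|U(\lambda)-w(g)\|_{w[\psi]}&\le\big(1+e_\Lambda(\psi)\big)^k-1,&&|\lambda|\le\Lambda-1.\label{eq:wdisc}
\end{align}

From now on $k$ denotes the number of letters of $w_g$.

\begin{lemma}
\label{lem:sharp}
Let $R\ge2$ be an integer and $0<\theta\le1/16$. Suppose that there is a block of length $\ell$ and type $(\Lambda,\eta,\nu)$, with $\Lambda\ge16$ and $1/\Lambda\le\eta\le1$. Then there is a block of length $k\ell$ and type
\[
\Big(\theta\Lambda,\ C\big(\eta^2+\sqrt{\eta/\Lambda}+\theta^R\big),\ C(\nu+\Lambda)\Big),
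\]
where $C$ depends only on $R$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:meas} with $R$ equally spaced points $\mu_j$ running from $-\theta\Lambda$ to $\theta\Lambda$. Put $\psi''=w_g[\psi']$. Its photon number is as claimed. Let $F(\lambda)$ be the vector with components $(U(\lambda)-g)_{ab}\psi''$, which is entire in $\lambda$. By (\ref{eq:wreal}) and Lemma~\ref{lem:word},
\[
\|F(\mu_j)\|\le C\zeta+C\|p_j-g\|^2\le C(\zeta+\eta^2).
\]
By (\ref{eq:wdisc}), $\|F(\lambda)\|\le C$ for $|\lambda|\le\Lambda/4$. On the disc $|\lambda|\le\theta\Lambda$, the function $F$ therefore differs from its Taylor polynomial of degree $R-1$ by at most $C\theta^R$. That polynomial is bounded by $C(\zeta+\eta^2+\theta^R)$ at the $R$ points $\mu_j$. Lagrange interpolation in the variable $\lambda/(\theta\Lambda)$ extends the bound to the whole disc, with a constant depending only on $R$.
\end{proof}

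\subsection{The Iteration}

We now prove Theorem~\ref{thm:upper} by alternately lengthening and sharpening a block. There is nothing to prove if $T\ge N^{1-\delta}$, so assume $N^{-1+\delta}\le T\le N^{1-\delta}$. Constants may depend on $h$ and $\delta$, but not on $N$ or $T$, and $N$ is taken large. Set
\[
\gamma=\delta/10,\qquad r=\lceil4/\gamma\rceil,\qquad R=\lceil r/\gamma\rceil,\qquad\theta=N^{-\gamma/r}.
\]
Then $\theta^r=N^{-\gamma}$ and $\theta^R\le1/N$.

Let $m=N^{-\gamma}\sqrt{NT}$, so that $N^{4\gamma}\le m\le N$. Let $J$ be the largest integer with $J\equiv1\pmod8$ and $J\le m^{1/r}$. Then $m^{1/r}/9\le J\le N^{\gamma/4}$. Let $k_h$ be the number of letters of $w_h$, and define $\Omega$ and $s_*$ by
\[
\Omega=\frac{k_h(kJ)^r}{T},\qquad N^{s_*}=N^{-3\gamma}\sqrt{N/T}.
\]
We have $2\gamma\le s_*\le1$. Also, $\Omega$ is within constant factors of $m/T=N^{s_*+2\gamma}$. For $0\le j\le r$ put
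\[
\Lambda_j=\theta^jN^{-\gamma}\Omega\ge cN^{s_*},\qquad s_j=\min\{\gamma+j\gamma/4,\ s_*-\gamma\}.
\]
Thus $s_0=\gamma$ and $s_r=s_*-\gamma$. We claim that for each $j\le r$ there is a block of
\begin{equation}
\text{length }(kJ)^j/\Omega\quad\text{and type}\quad\big(\Lambda_j,\ CN^{-s_j},\ CJ^j\Omega\big).
\label{eq:claim}
\end{equation}

For $j=0$ this is Lemma~\ref{lem:seed}. Suppose that it holds for some $j<r$, and concatenate $J$ copies of the block. Since $g^J=g$ and $JN^{-s_j}\le N^{-3\gamma/4}$, (\ref{eq:concat}) shows that the result has type $(\Lambda_j,\eta,CJ^{j+1}\Omega)$ with $\eta=CN^{-s_j+\gamma/4}$. For large $N$ the hypotheses of Lemma~\ref{lem:sharp} hold. Using $\gamma\le s_j\le s_*-\gamma$, we find
\[
\eta^2\le CN^{-s_j-\gamma/2},\qquad\sqrt{\eta/\Lambda_j}\le CN^{-s_j-3\gamma/8},\qquad\theta^R\le N^{-s_j-\gamma}.
\]
Since $\Lambda_j\le\Omega$, Lemma~\ref{lem:sharp} gives (\ref{eq:claim}) for $j+1$. The constant grows at each step, but the number of steps depends only on $\delta$.

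Let $\psi_r$ be the last block, and put $\psi=w_h[\psi_r]$. Its length is exactly $T$. Its mean photon number is at most
\[
CJ^r\Omega\le Cm^2/T=CN^{1-2\gamma}.
\]
By (\ref{eq:errup}), and (\ref{eq:wdisc}) at $\lambda=0$,
\[
\eps_T(\psi,h)\le CN^{-2(s_*-\gamma)}=CN^{8\gamma}\,T/N .
\]
For large $N$ these quantities are strictly below $N$ and $N^\delta T/N$. Both strict inequalities persist when $\psi$ is approximated closely enough, in the form norm of $\hat N$, by a cat state. This proves Theorem~\ref{thm:upper}.

\subsection{Fast Gates and Long Storage}

The two ends of the range of $T$ give the following.

\begin{corollary}
\label{cor}
Consider the atom of this section.

(a) Let $h$ be a unitary that is not a multiple of $I$. The infimum of $\eps_T(\psi,h)$, over all $T>0$ and all inputs with mean photon number at most $N$, is $N^{-2+o(1)}$ as $N\to\infty$.

(b) Let $A>0$ and $\delta\in(0,1)$. For all large $\Phi$, put $T=\Phi^A/\kappa$. Then there is a cat state on $[0,T]$, with time-averaged photon flux at most $\kappa\Phi$, for which $\eps_T(\psi,I)\le\Phi^{-1+\delta}$.
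\end{corollary}

\begin{proof}
Take $\kappa=1$. For (a), Theorem~\ref{thm:upper} with $T=N^{-1+\delta}$ gives an error at most $N^{-2+2\delta}$. Conversely, Lemma~\ref{lem:few} provides a constant $c_h>0$ such that $T(N+1)\le c_h$ implies $\eps_T\ge\frac12(1-|\tr h|^2/4)>0$. If $T(N+1)>c_h$, then Theorem~\ref{thm:lower} gives $\eps_T\ge c/(N+1)^2$.

For (b), apply Theorem~\ref{thm:upper} with $N=\Phi^{A+1}$ and with $\delta/(A+1)$ in place of $\delta$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For finite-level systems without scattering, the question raised in \cite{GJNC} has a definite answer. A cat input can keep the whole system coherent throughout an interval whenever any input can, and the only obstruction is the tensor $\omega$. For the two-level atom, the optimal error at the final time is, up to a factor $N^{o(1)}$, the probability of one decay in the mean time between incident photons.

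These are existence results in an idealized model. Every channel coupled to the system must be available for preparation. The white-noise coupling is taken to hold at all frequencies, although a fast gate lasts only about $N^{-1+\delta}/\kappa$. We count the incident photons and not the resources needed to prepare them, and we have made no attempt to keep $N_0$ small. Theorem~\ref{thm:upper} controls the error at the prescribed final time only.

Several questions remain open. We do not know whether the factor $N^{o(1)}$ can be removed, or whether Gaussian inputs can reach the same exponents. The lower bound holds for every system considered here with a nonzero coupling, while the matching construction uses the exchange relation of the atom. It would be interesting to know whether the same law holds whenever $\mathfrak k=\mathfrak{su}(d)$.

\end{document}
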